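# A Short Proof of the Sharp Impossibility Result for Hypergraph Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Ke and Liang (2021) identified a *Region of Impossibility* for testing one community against several in a non-uniform, degree-corrected hypergraph. Every alternative in this region has a degree-matched null from which its χ²-divergence tends to 0. We give a short, self-contained proof of their theorem, allowing arbitrary degree heterogeneity and mixed memberships. An average of 2×2 minors shows that the scaled community tensor is nearly constant. A positivity argument then reduces the χ²-divergence to one Taylor estimate for a polynomial in a K×K matrix. The resulting bound is non-asymptotic, and its constant does not depend on the largest hyperedge size. We also give a short proof that the lower bound is tight up to a logarithmic factor.

## 1 Introduction

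A hypergraph records interactions among groups of nodes, such as the authors of a paper. Before looking for communities in such data, one would like to know whether there are any. This is the *global testing* problem. It is harder when degrees vary widely, because a model with one community can then reproduce the degrees of a model with several. We study it in the Degree-Corrected Mixed-Membership (DCMM) model of Jin, Ke and Liang [8].

Write $[n]=\{1,\dots,n\}$. For a vector $u$ and a tuple $I=(i_1,\dots,i_m)$, put $u_I=u_{i_1}\cdots u_{i_m}$. We call $I$ *distinct* if no index is repeated. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and $\sigma_k$ is the $k$-th largest singular value.

**Definition 1.1** *(contraction and matricization).* For an order-$m$ tensor $\mathcal T$ of dimension $K$ and $x_1,\dots,x_m\in\mathbb R^K$, let
$$[\mathcal T;x_1,\dots,x_m]=\sum_{k\in[K]^m}\mathcal T_{k_1\cdots k_m}\,x_1(k_1)\cdots x_m(k_m).$$
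The matricization $T$ of $\mathcal T$ is the $K\times K^{m-1}$ matrix with row index $k_1$ and column index $(k_2,\dots,k_m)$.

The hypergraph has $n$ nodes and one layer for each hyperedge size $m=2,\dots,M$. Node $i$ has a membership vector $\pi_i$, a probability vector in $\mathbb R^K$ shared by all layers. Layer $m$ has positive degree parameters $\theta^{(m)}\in\mathbb R^n$ and a nonnegative symmetric order-$m$ tensor $\mathcal P^{(m)}$ with $\mathcal P^{(m)}_{k\cdots k}=1$ for all $k$. A layer may also be absent ($\theta^{(m)}=0$), in which case we ignore it. Given the memberships, hyperedges appear independently, and for distinct $I$ the adjacency tensor satisfies
$$\mathbb P(\mathcal A^{(m)}_I=1)=\theta^{(m)}_I\,[\mathcal P^{(m)};\pi_{i_1},\dots,\pi_{i_m}].\tag{1.1}$$
If each $\pi_i$ is one of the basis vectors $e_1,\dots,e_K$, this is the Degree-Corrected Block Model (DCBM). We test $H_0:K=1$ against $H_1:K>1$. With $\mu_2^{(m)}=\sigma_2(P^{(m)})$, the signal strength is measured by
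$$\ell_m=\|\theta^{(m)}\|_1^{m-2}\,\|\theta^{(m)}\|^2\,(\mu_2^{(m)})^2,\qquad \ell=\max_{2\le m\le M}\ell_m.\tag{1.2}$$

The main theorem of [8] (Theorem 3.1 there, extended to mixed memberships in Theorem A.2) says that testing is impossible when $\ell\to0$. It builds on the graph case treated by Jin, Ke and Luo [9]. To our knowledge, the proof in [8] is the only earlier one in this generality. It uses six auxiliary lemmas. It expands the χ²-divergence in an infinite series, decomposes each hyperedge probability by induction, and estimates three kinds of cross terms separately.

More is known without degree heterogeneity. Banks et al. [2] expressed the second moment for sparse graphs through the overlap matrix of two labelings, and Yuan et al. [13] did so for symmetric hypergraph block models; see also [4, 12]. Bandeira et al. [1, Proposition B.1] and Kunisky [10] compared Bernoulli models with Gaussian ones through expansions with nonnegative terms. Closest to our argument is Kunisky [11, Lemma 3.3], who admits tuples with repeated indices and obtains a fixed tensor evaluated at a multinomial overlap. That work assumes identical nodes, uniform labels and a single hyperedge size, and its conclusions concern tests of low coordinate degree.

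**Our contributions.** We prove the theorem of [8] with two elementary lemmas and Hoeffding's lemma. The degree matching construction comes from [8, 9] and the two-copy formula for χ² is classical [7]. The overlap and positivity ideas come from [1, 2, 10, 11]. The simplification has three sources.

- *Minors.* Averaging a 2×2 minor against the degree matching equation leaves the difference of two entries of the scaled tensor. This replaces the singular vector analysis of [8, Lemmas E.5–E.6]. We have not seen this argument elsewhere.
- *Product weights.* The χ²-divergence weights a hyperedge by $\theta_I/(1-\theta_I)$, which does not factor over nodes. Positivity lets us raise this weight to a constant multiple of $\theta_I$, so no expansion of the weight is needed.
- *One Taylor bound.* Each layer then contributes a polynomial in a degree-weighted overlap matrix. Degree matching makes its value and gradient vanish at the mean. This replaces the induction and case analysis of [8, Lemmas E.1–E.4].

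Section 2 states the results. The whole proof of the main theorem is in Section A of the supplement. No result of [8] is used.

## 2 Sharp lower bound for non-uniform hypergraphs

We drop the superscript $(m)$ when working in a single layer.

### 2.1 Degree matching

Let $\pi_1,\dots,\pi_n$ be iid from a distribution $F$ on probability vectors. In each layer, take a positive diagonal matrix $D=\mathrm{diag}(d_1,\dots,d_K)$ and set
$$\theta_i^*=\frac{\theta_i}{\|D^{-1}\pi_i\|_1},\qquad \pi_i^*=\frac{D^{-1}\pi_i}{\|D^{-1}\pi_i\|_1},\qquad h=\mathbb E[\pi_i^*],\qquad \mathcal T_{k_1\cdots k_m}=d_{k_1}\cdots d_{k_m}\mathcal P_{k_1\cdots k_m}.\tag{2.3}$$
Following [8], the null and the alternative have hyperedge probabilities
$$\mathcal Q_I=\theta_I\qquad\text{and}\qquad \mathcal Q^*_I=\theta^*_I\,[\mathcal P;\pi_{i_1},\dots,\pi_{i_m}],\tag{2.4}$$
respectively. As part of the model, these lie in $[0,1]$ for distinct $I$. The pair is *degree-matched* if, in every layer,
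$$[\mathcal T;e_k,h,\dots,h]=1,\qquad 1\le k\le K.\tag{2.5}$$

For mixed memberships, (2.5) is a hypothesis, as it is in [8, (A.7)]. For DCBM we have $\pi_i^*=\pi_i$, $h=\mathbb E_F[\pi_i]$, and $\theta_i^*=d_k\theta_i$ for a node in community $k$. In that case (2.5) can always be arranged, by a known fact on tensor scaling [3, 5]. We prove it in Section B for completeness.

**Lemma 2.1.** *For each fixed probability vector $h$ with positive entries, exactly one positive diagonal matrix $D$ satisfies (2.5).*

### 2.2 Region of Impossibility

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the whole hypergraph under the null and the alternative, with the memberships integrated out. Let $\chi^2=\mathbb E_0[(d\mathbb P_1/d\mathbb P_0)^2]-1$.

**Theorem 2.1** (Impossibility for non-uniform DCBM and DCMM). *Fix $K>1$ and $c_0,c_1\in(0,1)$. Consider a degree-matched pair (2.4) such that, in every layer,*
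$$\theta_I\le c_0\ \text{ for all distinct } I,\qquad \min_k h_k\ge c_1.\tag{2.6}$$
*There is a constant $C_0$, depending only on $(K,c_0,c_1)$, such that*
$$\chi^2\le(1-C_0\ell)^{-1/2}-1\qquad\text{whenever } C_0\ell<1.$$
*In particular, if $\ell\to0$, then $\chi^2\to0$, and the Type I and Type II errors of any test add up to at least $1-o(1)$.*

The parameters $\theta^{(m)}$, $\mathcal P^{(m)}$ and $F$ may all vary with $n$.

**Remark** *(Comparison with [8]).* Theorem 2.1 contains Theorems 3.1 and A.2 of [8], and hence their 3-uniform cases, Theorems 2.1, 2.3 and A.1 there. It does not assume $\|P^{(m)}\|\le C$, and it allows $M$ to grow with $n$.

The statements in [8] write the bound on the degree parameters as $\theta_{\max}\le C$. Their proof uses $\theta_{\max}\le c_0<1$ (see the lines after (E.29) there), which implies the first condition in (2.6). The constant must be read in this way, since the conclusion is false under $\theta_{\max}\le1$ alone.

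**Example 1** *(null probabilities tending to 1).* Let $M=K=2$, let $F$ be uniform on $\{e_1,e_2\}$, and put $\delta=n^{-2/3}$. Take $\mathcal P_{12}=1-\delta$ and $\theta_i^2=1-\delta/2$. Degree matching gives $\theta_i^*=1$, and $\ell\le n\delta^2\to0$. Under the alternative, the complement of the graph is bipartite. Under the null, it is an Erdős–Rényi graph with edge probability $\delta/2\gg1/n$, so it contains a triangle with probability tending to 1. The two models are therefore distinguishable.

### 2.3 Tightness of the lower bound

The companion result [8, Theorem 3.2] shows that the following test succeeds once $\ell\gg\log^{1.1}n$.

Fix a layer. For $u\in[0,\infty)^n$, let $\mathcal B_I(u)$ be $\mathcal A_I$ if $I$ is distinct and $u_I$ otherwise. Define
$$L_i(u)=\frac{\sum_{I:\,i_1=i}\mathcal B_I(u)}{\big(\sum_I\mathcal B_I(u)\big)^{(m-1)/m}},\qquad 1\le i\le n.$$
Let $\eta$ be the result of applying $L$ to the zero vector $N=\lceil(m-1)/2\rceil$ times. A *block* is a product $S_{k_1}\times\dots\times S_{k_m}$ of parts of a partition $(S_1,\dots,S_{m+1})$ of $[n]$. Let $\hat\alpha$ be the fraction of $m$-sets that are hyperedges, and put
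$$\Gamma^{(m)}=\max_{\text{blocks }B}\Big|\sum_{I\in B\text{ distinct}}(\mathcal A_I-\eta_I)\Big|,\qquad V^{(m)}=\binom nm\hat\alpha(1-\hat\alpha).$$
The test statistic is
$$\phi_n=\max_{2\le m\le M}\frac{\Gamma^{(m)}}{(nV^{(m)}\log^{1.1}n)^{1/2}},\tag{2.7}$$
where a ratio with $V^{(m)}=0$ is read as $\infty$.

**Theorem 2.2** (Tightness). *Fix $K$ and $M$, and consider the DCBM (1.1) with non-random communities of comparable sizes. Suppose every layer satisfies $\|P\|\le C$, $\theta_{\max}\le C\theta_{\min}$, $\theta_{\max}\le c_0<1$, and $\|\theta\|_1^{m-2}\|\theta\|^2/\log n\to\infty$. Under $H_0$, $\phi_n\to0$ in probability. Under $H_1$, $\phi_n\to\infty$ in probability if $\ell/\log^{1.1}n\to\infty$.*

The proof is in Section C and is independent of Theorem 2.1. Under the null it condenses the argument of [8]. Under the alternative it needs no analysis of $\eta$, because no rank-one tensor can fit the data.

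## 3 Conclusion

Degree matching enters the lower bound twice. It turns a small second singular value into entrywise closeness of the scaled tensor to 1. It also removes the constant and linear terms of the overlap polynomial. The quadratic remainder explains the form of $\ell_m$: it is the total weight $\|\theta\|_1^m$, times the squared signal $\mu_2^2$, times the squared scale $\|\theta\|^2/\|\theta\|_1^2$ of the overlap fluctuations. We have not optimized $C_0$, and the argument does not locate the detection threshold when $\ell$ is of constant order.

## References

[1] A. S. Bandeira, J. Banks, D. Kunisky, C. Moore, and A. S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *Conference on Learning Theory*, 2021. arXiv:2008.12237.

[2] J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *Conference on Learning Theory*, 2016. arXiv:1607.01760.

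[3] R. Bapat. $D_1AD_2$ theorems for multidimensional matrices. *Linear Algebra and its Applications*, 48:437–442, 1982.

[4] L. Cammarata and Z. T. Ke. Power enhancement and phase transitions for global testing of the mixed membership stochastic block model. arXiv:2204.11109, 2022.

[5] S. Friedland. Positive diagonal scaling of a nonnegative tensor to one with prescribed slice sums. *Linear Algebra and its Applications*, 434(7):1615–1619, 2011.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[8] J. Jin, Z. T. Ke, and J. Liang. Sharp impossibility results for hypergraph testing. *Advances in Neural Information Processing Systems*, 34, 2021, with supplement.

[9] J. Jin, Z. T. Ke, and S. Luo. Optimal adaptivity of signed-polygon statistics for network testing. *Annals of Statistics*, 49(6), 2021. arXiv:1904.09532.

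[10] D. Kunisky. Hypothesis testing with low-degree polynomials in the Morris class of exponential families. arXiv:2011.03693, 2020.

[11] D. Kunisky. Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models. arXiv:2412.21155, 2024.

[12] E. Mossel, A. Sly, and Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957, 2024.

[13] M. Yuan, R. Liu, Y. Feng, and Z. Shang. Testing community structure for hypergraphs. *Annals of Statistics*, 50(1), 2022. arXiv:1810.04617.

# Supplement

## A Proof of Theorem 2.1

We state two lemmas, deduce the theorem, and then prove the lemmas. We use two standard facts.

- For matrices, $\sigma_k(XYZ)\le\|X\|\,\sigma_k(Y)\,\|Z\|$. In particular, passing to a submatrix does not increase $\sigma_k$.
- (Hoeffding's lemma [6].) If $\xi$ takes values in $[0,1]$, then $\mathbb E e^{t(\xi-\mathbb E\xi)}\le e^{t^2/8}$ for all real $t$.

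### A.1 Preliminary lemmas

**Lemma A.1.** *If (2.5) holds and $\min_kh_k\ge c_1$, then every entry of $\mathcal T$ is within $\varepsilon=m\,c_1^{-2m}\mu_2$ of 1.*

**Lemma A.2.** *Let $(f_I)$ be a finite family of bounded random variables, and let $(\tilde f_I)$ be an independent copy of the family. For weights $w_I\ge0$, the quantity $\mathbb E\exp(\sum_Iw_If_I\tilde f_I)$ is nondecreasing in each $w_I$.*

### A.2 Main proof

In each layer, let $\mathcal M$ be $\mathcal T$ with 1 subtracted from every entry. By Lemma A.1 and (2.5),
$$\max_a|\mathcal M_a|\le\varepsilon,\qquad [\mathcal M;x,h,\dots,h]=0\quad\text{for all }x\in\mathbb R^K.\tag{A.1}$$
For every $I\in[n]^m$, distinct or not, put $f_I=[\mathcal M;\pi^*_{i_1},\dots,\pi^*_{i_m}]$. Since $\theta_i^*\pi_i=\theta_iD\pi_i^*$, we have $\mathcal Q_I^*=\theta_I(1+f_I)$. A tilde marks a quantity computed from an independent copy of $(\pi_1,\dots,\pi_n)$.

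**Step 1: pass to product weights.** Given the memberships, the likelihood ratio of hyperedge $I$ is $1+f_I(\mathcal A_I-\theta_I)/(1-\theta_I)$. Hyperedges are independent under the null, so Fubini's theorem gives
$$1+\chi^2=\mathbb E\prod_{m}\ \prod_{i_1<\dots<i_m}\Big(1+\frac{\theta_I}{1-\theta_I}f_I\tilde f_I\Big).$$
Each factor is the null expectation of a product of two likelihood ratios, so it is nonnegative. We may therefore apply $1+x\le e^x$ to each factor. By symmetry of $f_I$,
$$1+\chi^2\le\mathbb E\exp\Big(\sum_m\sum_{I\in[n]^m}w_If_I\tilde f_I\Big),$$
where $w_I=\theta_I/(m!\,(1-\theta_I))$ for distinct $I$ and $w_I=0$ otherwise. With $\kappa=1/(1-c_0)$, we have $w_I\le\kappa\theta_I/m!$ for all $I$. Lemma A.2, applied to the tuples of all layers together, yields
$$1+\chi^2\le\mathbb E\exp\Big(\sum_m\frac{\kappa}{m!}U_m\Big),\qquad U_m=\sum_{I\in[n]^m}\theta_If_I\tilde f_I.\tag{A.2}$$

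**Step 2: apply Taylor's theorem.** Fix a layer. Expand $f_I$ and $\tilde f_I$, and sum over each of $i_1,\dots,i_m$ separately. This gives $U_m=\|\theta\|_1^m\,G(R)$, where
$$G(X)=\sum_{a,b\in[K]^m}\mathcal M_a\mathcal M_b\prod_{s=1}^mX_{a_sb_s},\qquad R_{jk}=\frac1{\|\theta\|_1}\sum_{i=1}^n\theta_i\,\pi_i^*(j)\,\tilde\pi_i^*(k).$$
Both $R$ and its mean $hh'$ lie in the simplex of nonnegative $K\times K$ matrices whose entries sum to 1. By (A.1) and the symmetry of $\mathcal M$,
$$G(hh')=[\mathcal M;h,\dots,h]^2=0,\qquad \frac{\partial G}{\partial X_{jk}}(hh')=m\,[\mathcal M;e_j,h,\dots,h]\,[\mathcal M;e_k,h,\dots,h]=0.$$
On the simplex, each second partial derivative of $G$ is $m(m-1)$ times an average of products $\mathcal M_a\mathcal M_b$, with weights $\prod_{s=3}^mX_{a_sb_s}$. Its absolute value is thus at most $m(m-1)\varepsilon^2$. Taylor's theorem and the Cauchy–Schwarz inequality give
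$$G(R)\le\binom m2\varepsilon^2\Big(\sum_{j,k}|R_{jk}-h_jh_k|\Big)^2\le\binom m2\varepsilon^2K^2\sum_{j,k}(R_{jk}-h_jh_k)^2.$$
Put $Z_{mjk}=(R_{jk}-h_jh_k)\,\|\theta\|_1/\|\theta\|$. Substituting the value of $\varepsilon$ and using $\ell_m\le\ell$, we obtain
$$\frac{\kappa}{m!}U_m\le\ell\,\beta_m\sum_{j,k}Z_{mjk}^2,\qquad \beta_m=\frac{\kappa K^2m^2c_1^{-4m}}{2\,(m-2)!}.\tag{A.3}$$

**Step 3: integrate.** Let $C_0=\frac12K^2\sum_{m=2}^\infty\beta_m$, which is finite. By (A.3), the exponent in (A.2) is at most $2C_0\ell$ times a non-random convex combination of the $Z_{mjk}^2$. By convexity of the exponential,
$$1+\chi^2\le\max_{m,j,k}\mathbb E\exp(2C_0\ell\,Z_{mjk}^2).$$
Each $Z=Z_{mjk}$ equals $\sum_i\theta_i(\xi_i-\mathbb E\xi_i)/\|\theta\|$, where the $\xi_i=\pi_i^*(j)\tilde\pi_i^*(k)$ are independent and lie in $[0,1]$. Hence $\mathbb Ee^{tZ}\le e^{t^2/8}$. For an independent $g\sim N(0,1)$ and $C_0\ell<1$, the usual Gaussian linearization gives
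$$\mathbb E\,e^{2C_0\ell Z^2}=\mathbb E\,e^{2\sqrt{C_0\ell}\,gZ}\le\mathbb E\,e^{C_0\ell g^2/2}=(1-C_0\ell)^{-1/2}.$$
This proves the bound on $\chi^2$. The two errors of any test sum to at least $1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1-\frac12\sqrt{\chi^2}$, which gives the last claim. ∎

### A.3 Proof of Lemma A.1

By (2.5), $[\mathcal T;h,\dots,h]=1$. So 1 is a weighted average of the nonnegative entries of $\mathcal T$, with every weight at least $c_1^m$. The entries therefore sum to at most $c_1^{-m}$. This gives both $\sigma_1(T)\le c_1^{-m}$ and $d_k^m=\mathcal T_{k\cdots k}\le c_1^{-m}$. Since $T=DPD^{\otimes(m-1)}$, the second bound gives $\sigma_2(T)\le c_1^{-m}\mu_2$.

The absolute determinant of a 2×2 submatrix is the product of its singular values. Thus, for any rows $j,k$ and columns $u,v$,
$$|T_{ju}T_{kv}-T_{ku}T_{jv}|\le\sigma_1(T)\sigma_2(T)\le c_1^{-2m}\mu_2.$$
Average over $v\in[K]^{m-1}$ with weights $h_v$. By (2.5), both $T_{kv}$ and $T_{jv}$ average to 1, so
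$$|T_{ju}-T_{ku}|\le c_1^{-2m}\mu_2.$$
By symmetry, changing any one index of $\mathcal T$ changes the entry by at most this amount. Any two entries therefore differ by at most $\varepsilon$. Since 1 is an average of the entries, the claim follows. ∎

### A.4 Proof of Lemma A.2

By boundedness we may expand the exponential and take expectations term by term. Since $(\tilde f_I)$ is an independent copy of $(f_I)$,
$$\mathbb E\exp\Big(\sum_Iw_If_I\tilde f_I\Big)=\sum_{r\ge0}\frac1{r!}\sum_{I_1,\dots,I_r}w_{I_1}\cdots w_{I_r}\big(\mathbb E[f_{I_1}\cdots f_{I_r}]\big)^2.$$
This is a power series in the weights with nonnegative coefficients. ∎

## B Proof of Lemma 2.1

We use the standard variational argument for scaling (cf. [5]). Write $d_k=e^{x_k}$ and consider
$$\Phi(x)=\frac1m[\mathcal P;Dh,\dots,Dh]-\sum_kh_kx_k,\qquad x\in\mathbb R^K.$$
The diagonal entries of $\mathcal P$ and the linear term contribute $\sum_k(h_k^me^{mx_k}/m-h_kx_k)$. This is strictly convex and tends to infinity as $\|x\|\to\infty$. All other terms are convex and nonnegative, so $\Phi$ has exactly one critical point. Since $\partial\Phi/\partial x_k=h_k([\mathcal T;e_k,h,\dots,h]-1)$, the critical points are precisely the solutions of (2.5). ∎

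## C Proof of Theorem 2.2

Fix a layer and put $\nu=n^{m-1}\theta_{\max}^m$. The hypotheses give $\log n\ll\nu\le n^{m-1}$ and $\ell_m\asymp\nu\mu_2^2$. Below, $c$ and $C$ are positive constants that may change from line to line. We use Bernstein's inequality: a sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2bt/3))$.

**The null.** Let $\delta=(\log n/\nu)^{1/2}$, so that $n^{-N}\le\delta=o(1)$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ all $n$ slice sums $\sum_{I\text{ distinct},\,i_1=i}\mathcal A_I$ are within $C\nu\delta$ of their means. We work on this event.

Let $r(u)=\max_i|u_i/\theta_i-1|$. If $r(u)\le1$, then $|u_I-\theta_I|\le Cr(u)\theta_I$. Each slice contains $O(n^{m-2})$ tuples that are not distinct, and $\theta_i\|\theta\|_1^{m-1}\asymp\nu$. Hence, uniformly in $i$,
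$$\sum_{I:\,i_1=i}\mathcal B_I(u)=\theta_i\|\theta\|_1^{m-1}\big(1+O(\delta+r(u)/n)\big).$$
It follows that $r(L(u))\le C(\delta+r(u)/n)$, which is at most 1 for large $n$. Starting from $r(0)=1$, we get $r(\eta)\le C(\delta+n^{-N})\le C\delta$.

Put $t=n\nu\delta=n(\nu\log n)^{1/2}$. Replacing $\eta$ by $\theta$ changes each block sum by at most $Ct$. After this replacement, a block sum is a sum of independent centered variables bounded by $m!$, with total variance $O(n\nu)$. Its absolute value exceeds $t$ with probability at most $2e^{-cn\log n}$. There are at most $(m+1)^{n+m}$ blocks, so $\Gamma^{(m)}\le Ct$ with probability $1-o(1)$.

By Chebyshev's inequality and $\theta_{\max}\le c_0$, we have $V^{(m)}\ge cn\nu$ with probability $1-o(1)$. Thus $\phi_n=O_P(\log^{-0.05}n)$.

**The alternative.** Take a layer with $\ell_m=\ell$. Split each community $k$ into disjoint sets $S_{k,1},\dots,S_{k,m}$, each of size at least $cn$. For $a\in[K]^m$, let $\mathcal Y_a$ be the sum of $\mathcal A_I-\eta_I$ over $S_{a_1,1}\times\dots\times S_{a_m,m}$. The $m$ factors are disjoint, so this product is a block and all its tuples are distinct. Hence $\Gamma^{(m)}\ge\max_a|\mathcal Y_a|\ge c\|Y\|$.

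Let $\Lambda_s$ be the diagonal matrix with $k$-th entry $\sum_{i\in S_{k,s}}\theta_i\ge cn\theta_{\max}$. With columns in lexicographic order,
$$Y=\Lambda_1P(\Lambda_2\otimes\dots\otimes\Lambda_m)-H+W.$$
Here $H$ collects the block sums of $\eta_I$. These factor over the $m$ coordinates, so $H$ has rank at most one whatever $\eta$ is. The matrix $W$ collects the centered block sums of $\mathcal A$, each of variance $O(n\nu)$.

The spectral distance from a matrix to any matrix of rank at most one is at least its second singular value. Therefore
$$\|Y\|\ge\sigma_2\big(\Lambda_1P(\Lambda_2\otimes\dots\otimes\Lambda_m)\big)-\|W\|\ge c\,n\nu\mu_2-O_P(\sqrt{n\nu}).$$
Finally, $V^{(m)}$ is at most the number of hyperedges in the layer. By Chebyshev's inequality, this number is at most $Cn\nu$ with probability $1-o(1)$. On that event, (2.7) gives
$$\phi_n\ge c\,(\ell/\log^{1.1}n)^{1/2}-o_P(1),$$
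so $\phi_n\to\infty$ in probability. ∎
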